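# Smooth Stationary Distributions for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite data set, stochastic gradient descent with a fixed learning rate converges to a distribution generated by finitely many contractions. Such distributions can be fractal. We consider smooth, strongly convex, separable losses in any dimension, under two explicit non-degeneracy conditions. We prove that for every $r$ and **every** sufficiently small learning rate the stationary distribution has a $C^r$ density. After rescaling, this density converges to a Gaussian together with $r$ derivatives. No noise is injected, no null set of parameters is removed, and no arithmetic condition is imposed. On the line, the only families left out are those with a common minimizer and those formally conjugate to Möbius flows. This establishes the nonlinear counterpart of the all-parameter smoothness problem for Bernoulli convolutions. The proof uses list decoding to show that the update contracts high frequencies arbitrarily faster than it contracts distances.

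## 1 Introduction

Zinkevich, Weimer, Smola and Li [18] parallelize stochastic gradient descent by averaging independent runs. They show that each run converges in Wasserstein distance to a stationary distribution $D^*_\eta$, which they describe as the asymptotically normal regime.

**Algorithm 1** ParallelSGD [18]

> On each of $k$ machines, independently, draw $w_0$ from the initial distribution.
> For $t=1,\dots,T$, draw $i\in\{1,\dots,m\}$ uniformly and set $w_t\leftarrow w_{t-1}-\eta\nabla c^i(w_{t-1})$.
> Return the average $v$ of the $k$ final vectors.

Much later work treats $D_\eta^*$ as a nearly Gaussian *density* [12]. Whether a density exists is a delicate matter. For the two losses $\frac12(w\pm1)^2$, the distribution $D^*_\eta$ is the Bernoulli convolution with parameter $1-\eta$, up to scale (see [15]). Erdős [9] proved that it has a $C^r$ density for *almost every* small $\eta$. To our knowledge the statement for *every* small $\eta$ is open. It would imply that Salem numbers do not accumulate at 1 [13].

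Three lines of research bear on this question. The first compares $D_\eta^*$ with a Gaussian through moments or Wasserstein distances [7, 14, 17]. These comparisons cannot distinguish a density from a fractal, and fractal descriptions have also been proposed [6].

The second studies iterated function systems directly. Transversality gives densities for almost every parameter [4]. Densities for specified parameters have been obtained from arithmetic assumptions [10]. Many derivatives have been obtained from spectral gaps in Lie groups [5, 11], which those works verify for algebraic generators.

The third uses nonlinearity in place of arithmetic. Dolgopyat's method [8] gives power Fourier decay for nonlinear systems [1, 2], but with an exponent too small to give a density.

We show that nonlinearity gives every finite order of smoothness as the learning rate decreases.

| Approach | Maps | Parameters | Conclusion |
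|---|---|---|---|
| Erdős [9] | affine | almost all | $C^r$ density |
| Transversality [4] | nonlinear | almost all | density |
| Spectral gap [5, 11] | Möbius, similarities | algebraic | $C^r$ density |
| Dolgopyat's method [1, 2] | nonlinear | all | small Fourier exponent |
| **This paper** | nonlinear, separable | **all small $\eta$** | **$C^r$ density, Gaussian in $C^r$** |

## 2 Formalism

This section states the results, and the appendix proves them. The argument has four steps.

- The first $K$ derivatives of a composition of updates carry entropy of order $K^2$ per unit time.
- A list decoding bound shows that the maps which carry one oscillating function onto another have much less entropy. Hence the update damps oscillations, except on a sparse set.
- A sparse set is itself an oscillating object at a coarser scale. Induction on scales removes the exception.
- The resulting Sobolev bound upgrades the Wasserstein contraction of [18] to convergence of densities.

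Several ideas are borrowed. Separating words through the cocycle $\psi''/\psi'$ is close to the method of [3]. Deriving smoothness from a gap at high frequencies follows Bourgain [5]. Our switches are the usual commutator construction, and Lemma 11 adapts the Johnson bound from coding theory.

### 2.1 Losses and Words

We consider separable losses on $\mathbf R^d$:
$$c^i(w)=\sum_{l=1}^d c^i_l(w_l),\qquad c^i_l\in C^\infty(\mathbf R),\qquad 0<\lambda\le (c^i_l)''\le\Lambda .$$
All coordinates use the same random example, so $D^*_\eta$ need not be a product. Let $c=\frac1m\sum_i c^i$, and translate its minimizer $w^*$ to $0$. Put $X_i=-\nabla c^i$, $X=-\nabla c$ and $\phi_i=\mathrm{id}+\eta X_i$, where $\eta\le1/(2\Lambda)$. Define $H$, $\Gamma$ and $\Sigma$ by
$$H=\nabla^2c(0)=\mathrm{diag}(h_l),\qquad \Gamma=\tfrac1m\textstyle\sum_iX_i(0)X_i(0)^\top,\qquad H\Sigma+\Sigma H=\Gamma .$$
We assume throughout:

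**(N1)** The matrix $\Sigma$ is positive definite. This holds, for example, if $\Gamma$ is.

**(N2)** For each $l$, the Taylor series at $0$ of the vector fields $(c^i_l)'\,\partial$, $1\le i\le m$, generate a Lie algebra of dimension greater than 3.

A *word* $W$ is a finite sequence of indices. Its map $\phi_W$ applies the corresponding updates in order, and its *duration* is $\eta|W|$. All durations are rounded down to multiples of $\eta$. For a uniformly random word of duration $t$, write $P_tf=\mathbf E[f\circ\phi_W]$.

Fix a large integer $R$ such that every $\phi_i$ preserves both $[-R+1,R-1]^d$ and $B=[-R,R]^d$. Constants may depend on the losses, on $R$ and on previously fixed parameters, but never on $\eta$.

**Lemma 1** *Let $\psi$ be a coordinate of $\phi_W$, where $W$ has duration $t$. Then $e^{-2\Lambda t}\le\psi'\le e^{-\lambda t}$. On bounded sets, uniformly in $W$,*
$$|(\log\psi')^{(j)}|\le C_j,\qquad |\psi^{(j)}|\le C_j\psi'\qquad(j\ge1).$$
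*In particular $P_t$ has norm at most $e^{d\Lambda t}$ on $L^2(B)$.*

A *switch of order $q$ with field $Z$* is a pair of words $V,V'$ of equal length such that
$$\phi_{V'}=\phi_V\circ\big(\mathrm{id}+\eta^qZ+O(\eta^{q+1})\big)$$
in every $C^j$ norm on bounded sets. Let $\mathcal Z_q$ be the set of such fields. In coordinate $l$, the smooth chart
$$u(y)=y\exp\int_0^y\Big(\frac{h_l}{c_l'(x)}-\frac1x\Big)dx$$
turns $X$ into $-h_lu\,\partial_u$.

**Lemma 2** *(a) For all $q\ge1$ and $i$ there is $Z_i\in\mathcal Z_q$ with $Z_i(0)=m^qH^{q-1}X_i(0)$.*

*(b) For all $l$ and $K$, some $\mathcal Z_q$ contains a field whose $l$-th component, written in the chart $u$, has nonzero Taylor coefficients of orders $2,\dots,K+1$.*

Appendix A proves both lemmas.

### 2.2 Contraction for High Frequencies

Write $\psi_W$ for any fixed coordinate of $\phi_W$. The first estimate takes the place of an arithmetic separation assumption.

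**Theorem 3** *For each $K\ge1$ there are $C,\eta_0$ such that for $\eta\le\eta_0$, $t\ge C\log(1/\eta)$, $|z|\le R+2$ and arbitrary reals $g_j$, a random word of duration $t$ satisfies*
$$\Pr\big[\,|\psi_W^{(j)}(z)-g_j|\le e^{-5\Lambda Kt}\text{ for }1\le j\le K+1\,\big]\le e^{-\lambda K^2t/20}.$$

The proof is in Appendix B. Say that a function has *wavelength* $\omega$ if its Fourier transform is supported in $\{1/(2\omega)\le|\xi|\le2/\omega\}$. Wavelengths polynomial in $\eta$ can be treated directly, as Appendix C shows.

**Theorem 4** *For each $M$ there are $T_1,\eta_0$ such that for $\eta\le\eta_0$, every bounded $f$ of wavelength $\omega\in[\eta^M,\eta^4]$ satisfies $|P_{T_1}f|\le\eta\|f\|_\infty$ on $B$.*

The difficulty is to let $\omega\to0$ with $\eta$ fixed. We say that a statement holds *at depth $L_0$* if for each $L_1\ge L_0$ there are $C,\eta_0$ such that it holds whenever
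$$\eta\le\eta_0,\qquad t\ge C\log(1/\eta),\qquad e^{-L_1t}\le\omega\le e^{-L_0t}.$$

**Theorem 5** *Let $A\ge20\Lambda$, and let $p$ be a sufficiently large even integer. The following holds at some depth. Let $F$ and $G$ map $\mathbf R$ to a real Hilbert space. Suppose that $F$ is $C^2$ with $\|F\|_2+\omega\|F'\|_2+\omega^2\|F''\|_2\le1$. Suppose that $G$ is supported in $[-R,R]$ and $\int_I|G|^2\le|I|$ for all intervals with $|I|\ge\omega^{2/p}$. Then a random word of duration $t$ satisfies*
$$\Pr\Big[\int\langle\omega F'(\psi_W(x)),G(x)\rangle\,dx>e^{-At/4}\Big]\le\omega^{p^2}.$$

**Theorem 6** *For all $A,b>0$ the following holds at some depth $L_0(A,b)$. For every $f\in L^2(\mathbf R^d)$ of wavelength $\omega$ there is a union $E\subset B$ of dyadic cubes of side at least $\omega^b$ with*
$$|E|\le e^{-At},\qquad\|P_tf\|_{L^2(B\setminus E)}\le e^{-At}\|f\|_2 .$$

These are proven in Appendices D and E. Appendix F removes the exceptional set.

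**Theorem 7** *For every $A>0$ and every sufficiently large $L$ there are $M,\eta_0>0$ with the following property. If $\eta\le\eta_0$ and $\omega\le\eta^M$, there is a duration $t(\omega)=L^{-1}\log(1/\omega)+O(1)$ such that*
$$\|P_{t(\omega)}f\|_{L^2(B)}\le e^{-At(\omega)}\|f\|_2$$
*for every $f\in L^2(\mathbf R^d)$ of wavelength $\omega$.*

### 2.3 Guarantees for the Stationary Density

Fix an initial distribution with a smooth, compactly supported density. Let $D^T_\eta$ be the distribution after $T$ steps, and put $D^\infty_\eta=D^*_\eta$.

**Theorem 8** *For every integer $r\ge1$ there are $C,\eta_0$ such that for all $\eta\le\eta_0$ and $T\le\infty$, the distribution $D^T_\eta$ has a density of Sobolev norm at most $\eta^{-C}$ in $H^r(\mathbf R^d)$.*

This leads to the *main theorem*. Let $\gamma$ be the density of $N(0,\Sigma)$.

**Theorem 9** *For every $r$ there are $C,\eta_0$ such that the following holds for **every** $\eta\le\eta_0$. The distribution $D^*_\eta$ has a $C^r$ density. Moreover, let $k\ge1$ and $C\eta^{-1}\log(1/\eta)\le T\le\infty$, and let $v$ be the output of Algorithm 1. Then $\sqrt{k/\eta}\,(v-w^*)$ has a density $\rho$ with*
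$$\|\rho-\gamma\|_{C^r(\mathbf R^d)}\le C\sqrt{k\eta}.$$

Both theorems are proven in Appendix G.

### 2.4 Discussion of the Bound

The threshold $\eta_0$ must depend on $r$. Take one marginal of $D_\eta^*$. The right endpoint $a$ of its support is the largest fixed point of the updates. Repeating that update $n$ times shows that $[a-2Re^{-\lambda\eta n},a]$ has mass at least $m^{-n}$. A $C^r$ density that vanishes beyond $a$ therefore requires $r+1\le(\log m)/(\eta\lambda)$.

For finite $T$ some randomness in the initialization is necessary, since a deterministic start gives a finitely supported law. The statement about $D^*_\eta$ does not depend on the initialization.

The result has three limitations. The constants are not explicit. Quadratic losses violate (N2), so the Bernoulli convolution problem itself is untouched. Finally, we do not treat losses that couple the coordinates: Appendix E needs the other coordinates to stay fixed while one coordinate moves.

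## 3 Examples

**Perturbed Bernoulli convolutions:** For $0<|\epsilon|<1$, consider the two updates
$$w\mapsto(1-\eta)w\pm\eta(1+\epsilon\sin w).$$
Here $\Gamma=1$, $u(w)=w$, and the cubic Taylor coefficient is nonzero. By the proof of Lemma 2, (N2) holds. So an arbitrarily small perturbation of Erdős's example has a $C^r$ density for all small $\eta$.

**Logistic and robust losses:** Let $c^i_l(w)=\frac\lambda2w^2+\ell^i_l(w)$, where each $\ell^i_l$ has the form $\log(1+e^{-aw})$ or $\log\cosh(w-a)$ with $a=a^i_l\in\mathbf R$. This includes logistic regression with one active feature per example, and coordinatewise robust location estimation. For **every** such data set, (N1) implies (N2).

Indeed, suppose that (N2) fails in some coordinate, and work in that coordinate. By the proof of Lemma 2 and analyticity, each $X_i$ is a polynomial of degree at most two in the chart $u$. By (N1) we can choose $i$ with $X_i(w^*)\ne0$. Then
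$$(X_i-X)/X=\alpha_0/u+\alpha_1+\alpha_2u,\qquad\alpha_0\ne0 .$$
As $w\to+\infty$ we have $X=-\lambda w+O(1)$, hence $u\asymp w^{h_l/\lambda}$. The left side tends to zero, so $\alpha_1=\alpha_2=0$. Thus $|X_i-X|\asymp w^{1-h_l/\lambda}$, where $h_l>\lambda$. But $X_i-X$ converges exponentially fast to a constant, which is a contradiction.

For $d=1$ this settles every data set. Either all examples have the same minimizer and $D^*_\eta$ is a point mass, or Theorem 9 applies.

## 4 Conclusion

For non-degenerate separable losses, the choice among finitely many examples is enough to make the normal regime hold for densities and their derivatives. This is true at every small learning rate, after $O(\eta^{-1}\log(1/\eta))$ steps, and for $o(1/\eta)$ machines. Extending Theorem 6 to coupled coordinates is the main problem left open here.

## A Distortion, Switches and Resampling

**Proof of Lemma 1** The bounds on $\psi'$ follow from $1-\eta\Lambda\le\phi_i'\le1-\eta\lambda$. The $L^2$ bound then follows by a change of variables.

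Let $\psi_s$ be the composition of the first $s$ updates, so that $\log\psi'=\sum_s(\log\phi_{i_s}')\circ\psi_{s-1}$. Suppose that $|\psi^{(n)}|\le C\psi'$ for all words and all $1\le n\le j$. Then the $j$-th derivative of the $s$-th summand is $O(\eta e^{-\lambda\eta s})$, and these bounds have a bounded sum. Differentiating $\psi'=\exp(\log\psi')$ gives the hypothesis for $j+1$. ■

**Proof of Lemma 2** Concatenating switches adds their fields, and exchanging $V$ with $V'$ changes the sign. So $\mathcal Z_q$ is an additive group. Clearly $X_i-X_j\in\mathcal Z_1$.

Let $\phi_{V'}=\phi_V\circ E$ be a switch of order $q$ with field $Z$. For any word $U$, write $\phi_{VU}=\mathrm{id}+\eta Y+O(\eta^2)$. The words $VUV'$ and $V'UV$ have maps $\phi_V\circ E\circ\phi_{VU}$ and $\phi_V\circ\phi_{VU}\circ E$. By Taylor's formula they differ by $\eta^{q+1}[Y,Z]+O(\eta^{q+2})$, where $[Y,Z]=DZ\,Y-DY\,Z$. Take $U$ empty, then $U=(i)$, and subtract. This gives $[X_i,Z]\in\mathcal Z_{q+1}$.

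For (a), take $Z_i=(\mathrm{ad}\,mX)^{q-1}\sum_j(X_i-X_j)$ and use $[X,Z](0)=HZ(0)$.

For (b), work with formal series in $u$. Let $\mathfrak i$ be the ideal generated by the differences $X_i-X_j$. It is spanned by components of fields from the groups $\mathcal Z_q$, and the whole algebra is $\mathbf RX+\mathfrak i$. The operator $\mathrm{ad}(u\partial)$ preserves $\mathfrak i$ and has distinct eigenvalues $j-1$ on the monomials $u^j\partial$. Hence the $u$-adic closure of $\mathfrak i$ contains every monomial that occurs in an element of $\mathfrak i$.

The monomial $\partial$ occurs by (N1). Some $u^j\partial$ with $j\ge3$ occurs by (N2). Since $[u^i\partial,u^j\partial]=(j-i)u^{i+j-1}\partial$, these two generate all monomials. Thus each order $2,\dots,K+1$ occurs in some switch field. Applying $\mathrm{ad}\,mX$ raises $q$ without killing that coefficient, so we can make the values of $q$ equal. A generic integer combination finishes the proof. ■

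**Resampling.** Given a switch with nonzero field and an integer $N\ge2$, its *menu* consists of the words $V_n=(V')^nV^{N-1-n}$ for $0\le n<N$. The pair $V_{n'},V_n$ is a switch with field $(n-n')Z$.

Cut a stretch of a random word into *windows* of $\lceil\eta^{-1/20}\rceil$ letters. To *open* a window, cut it into slots of the menu's length. The first slot that holds a menu word, if there is one, is declared *free*. The *frozen data* are the positions of the free slots and all letters outside them. Given the frozen data, the digits $n$ in the free slots are independent and uniform.

A stretch of bounded duration is *good* if two conditions hold:

- Every opened window has a free slot.
- In every complete window, each index has frequency within $\eta^{-1/60}$ of $1/m$ among the frozen letters.

Goodness depends only on the frozen data. By independence and Hoeffding's inequality, it fails with probability $O(\eta^j)$ for every $j$.

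On a good stretch, a window of duration $\Delta$ acts as $\mathrm{id}+\Delta(X+o(1))$ in every $C^j$ norm on bounded sets. The same holds for any piece of duration $\Delta=o(1)$ whose number of windows tends to infinity. By the convergence of Euler's method, a piece of bounded duration $s$ acts as $S_s+o(1)$, where $S_s$ is the flow of $X$.

## B Proof of Theorem 3: Derivatives Are Spread Out

For a function $h$, let $\mathsf D_yh=(h'(y),\dots,h^{(K)}(y))$. The chain rule gives $\mathsf D_y(h\circ\psi)=\mathsf M_y(\psi)\,\mathsf D_{\psi(y)}h$. By Lemma 1, the matrix $\mathsf M_y(\psi)$ is a bounded unipotent triangular matrix times $\mathrm{diag}(\psi'(y)^j)_{j\le K}$. So for a word of duration $s$,
$$\det\mathsf M_y\le e^{-\lambda K^2s/2},\qquad\|\mathsf M_y^{-1}\|\le Ce^{2\Lambda Ks}.\tag{1}$$

Choose $q$ and $Z$ from Lemma 2(b), then a large $T_0$, then $N=\lceil e^{2\Lambda KT_0}\rceil$, and finally $\eta_0$. Constants written $C$ do not depend on $T_0$.

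Split the word into $n_0$ blocks of duration $T_0$ and a shorter remainder. In each block, open the windows at times $1,\dots,K$, using the menu of size $N$. Call a block *active* if it and its predecessor are good. Except with probability $2^{n_0}\eta^{n_0/5}$, at most a fifth of the blocks are not good, and then at least half are active.

Fix the frozen data and an active block. Let $W,W'$ both lie in the event of the theorem and agree before this block. We hold $W$ fixed and count the digit vectors that $W'$ can have in the block.

Let $y$ be the common image of $z$ at the start of the block. Since the preceding block is good, $|y|\le Ce^{-\lambda T_0}+o(1)$. Let $F,\tilde F$ be the maps of the remaining parts of $W,W'$. Lemma 1 gives
$$|\mathsf D_z(\log\psi_W'-\log\psi_{W'}')|\le Ce^{(2-5K)\Lambda t}.$$
Applying (1) to the common prefix yields
$$|\mathsf D_y(\log F'-\log\tilde F')|\le Ce^{-\Lambda Kt}\le\eta^{q+1},\tag{2}$$
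provided that $t$ is a large enough multiple of $\log(1/\eta)$.

Change $W'$ into $W$ one free slot at a time, from left to right. Each change replaces a map $\mathsf A\circ\mathsf B$ by $\mathsf A\circ E\circ\mathsf B$. Here $\mathsf B$ is the part of $W$ between the start of the block and the slot, and $E=\mathrm{id}+(n-n')\eta^qZ+O_{T_0}(\eta^{q+1})$. The change in the logarithm of the derivative is $h\circ\mathsf B$, where
$$h=(n-n')\eta^q\big((\log\mathsf A')'Z+Z'\big)+O_{T_0}(\eta^{q+1}).\tag{3}$$
By Lemma 1, each fixed derivative of $h$ is at most $CN\eta^q$.

For slots in later blocks, $\mathsf B$ factors through the map $\psi$ of the current block of $W$. By Lemma 1, the derivatives of the remaining factor decay geometrically with the number of intervening blocks. These slots therefore contribute to (2) a vector $\mathsf M_y(\psi)e$ with $|e|\le CN\eta^q$. The same geometric sum shows that in (3) we may replace $\mathsf A$ by the corresponding suffix of $W$. Dividing (2) by $\eta^q$ gives
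$$\sum_{a=1}^K(n_a-n_a')v_a\in\mathsf M_y(\psi)\{|e|\le CN\}+O_{T_0}(\eta),\tag{4}$$
where $v_a=\mathsf D_y\big[((\log\mathsf A_a')'Z+Z')\circ\mathsf B_a\big]$ depends only on $W$.

We claim that the matrix $(v_a)$ has an inverse bounded independently of $T_0$. The block is good, so $\mathsf B_a=S_a+o(1)$, and $\mathsf A_a$ begins with $S_{T_0-a}+o(1)$. Lemma 1 and the identity $u\circ S_s=e^{-h_ls}u$ give
$$(\log\mathsf A_a')'=u''/u'+O(e^{-\lambda(T_0-K)})+o(1)\quad\text{in }C^K.$$
Let $\tilde Z$ be $Z$ in the chart $u$, so that $\tilde Z'\circ u=(u''/u')Z+Z'$. As $\eta\to0$ and then $T_0\to\infty$, the vector $v_a$ tends to $\mathsf D_0[\tilde Z'(e^{-h_la}u)]$. Up to a fixed invertible matrix, this is $\big(e^{-jh_la}\tilde Z^{(j+1)}(0)\big)_{j\le K}$. These vectors form a nonsingular Vandermonde system, which proves the claim.

By (1) and the choice of $N$, the ellipsoid in (4) contains a ball of radius $1/C$. It therefore absorbs the error term, and the number of integer solutions is at most $C$ times its volume. So at most a fraction
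$$Ce^{-\lambda K^2T_0/2}\le e^{-\lambda K^2T_0/4}$$
of the $N^K$ digit vectors can follow a given prefix within the event. Multiplying over the active blocks bounds the probability by
$$e^{-\lambda K^2T_0n_0/8}+2^{n_0}\eta^{n_0/5}\le e^{-\lambda K^2t/20}.\qquad■$$

## C Proof of Theorem 4: Polynomial Wavelengths

Normalize $\|f\|_\infty=1$ and fix $z\in B$. Choose an integer $q\ge4$ with $\eta^{0.1}\le\eta^q/\omega\le\eta^{-0.9}$. Only finitely many $q$ occur.

In the last unit of time, open one window in every $\lceil\eta^{-0.01}\rceil$. Use menus of size 2, cycling through the nonzero fields $Z_i$ of Lemma 2(a). The opened windows have spacing $\Delta\asymp\eta^{0.94}$. Condition on frozen data for which the whole word is good.

Let $\epsilon_j\in\{0,1\}$ be the digits. Let $b_j$ be the displacement of the endpoint caused by digit $j$ alone. By Lemma 1, mixed second differences in two digits are $O(\eta^{2q})$. Hence
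$$\phi_W(z)=y+\sum_j\epsilon_jb_j+O(\Delta^{-2}\eta^{2q}),$$
where $y$ does not depend on the digits. Bernstein's inequality gives $\|\nabla f\|_\infty\le C/\omega$, so the error changes $f$ by $O(\eta^{1.2})$.

We have $b_j=\eta^q\big(D\mathsf A_j(z_j)Z_i(z_j)+O(\eta)\big)$. Here $z_j$ is the orbit at slot $j$ and $\mathsf A_j$ is the remaining map, both taken with all digits zero. Let $j<j'$ be consecutive slots with the same field $Z_i$. They are a duration $\Delta'\asymp\Delta$ apart, and the map between them is $\mathrm{id}+\Delta'(X+o(1))$. If $s\in[0,1]$ is the remaining time, then
$$b_{j'}-b_j=\eta^q\Delta'\big(D\mathsf A_{j'}[X,Z_i](z_{j'})+o(1)\big)=\eta^q\Delta'\big(m^qe^{-sH}H^qX_i(0)+O(e^{-\lambda T_1})+o(1)\big).$$

Recall that $\Sigma=\int_0^\infty e^{-sH}\Gamma e^{-sH}ds$ is positive definite. By analyticity and compactness, there is $c_0>0$ with the following property. For each unit vector $e$, some $i$ satisfies $|e\cdot e^{-sH}H^qX_i(0)|\ge c_0$ on a subinterval of $[0,1]$ of length $c_0$.

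Take $T_1$ large and let $|\xi|\asymp1/\omega$. Then some run of at least $1/(C\Delta)$ slots with the same field has monotone phases $\xi\cdot b_j$. Their increments are comparable to $\Delta\eta^q/\omega=O(\eta^{0.04})$, and their total variation is at least $\eta^{0.1}/C$. A fixed fraction of them therefore lie at distance at least $\eta^{0.1}/C$ from $2\pi\mathbf Z$. So the law $\nu$ of $\sum\epsilon_jb_j$ satisfies
$$|\hat\nu(\xi)|=\prod_j|\cos(\xi\cdot b_j/2)|\le\exp(-\eta^{-0.7}).$$

Write $f=f*\kappa_\omega$, where $\kappa$ is an even Schwartz function with spectrum in an annulus and $\kappa_\omega=\omega^{-d}\kappa(\cdot/\omega)$. Fourier inversion gives $\|\kappa_\omega*\nu\|_\infty\le C\omega^{-d}\exp(-\eta^{-0.7})$. The measure $\nu$ is supported within $\omega\eta^{-2}$ of the origin, so $|\kappa_\omega*\nu|$ has mass $O(\eta^2)$ beyond radius $\omega\eta^{-3}$. Thus $\|\kappa_\omega*\nu\|_1=O(\eta^2)$. Adding the errors gives $|P_{T_1}f(z)|=O(\eta^{1.2})\le\eta$. ■

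## D Proof of Theorem 5: List Decoding Smooth Maps

### D.1 Scales and Local Correlation

Let $p\ge16$, and put $\beta=e^{-At}$, $J=p^2$, $S=J^4$ and $\ell=\omega^{1/2}$. Choose powers of two $\mu$ and $r_S$ with
$$\mu^S\le\omega^{-1/p}<(2\mu)^S,\qquad\omega^{1/J}/2<r_S\le\omega^{1/J}.$$
Define
$$r_j=r_S\mu^{j-S},\qquad\tau=\mu^{-2J},\qquad\delta=\omega/\tau .$$
A *level-$j$ interval* is a dyadic interval of length $r_j$. For small $\omega$ we have $r_0\le\omega^{1/p}$, $r_{j-8J}=\tau^4r_j$ and $r_{-8J}\ge\omega^{2/p}$.

The number $\tau$ is comparable to a fixed small power of $\omega$. We choose the depth so large, in terms of $p$ and $A$, that the fixed powers of $1/\beta$ in D.1–D.3 are negligible against the fixed positive powers of $1/\tau$ that appear there.

Throughout, $\psi$ ranges over the maps $\psi_W$ of duration $t$, so $\beta^{1/10}\le\psi'\le1$. We repeatedly use the following consequence of Taylor's formula:

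(T) On an interval of length at most $3r_S$, a function whose $(J+1)$-st derivative is at most $\beta^{-C}$ lies within $\omega^{1+1/(2J)}$ of its Taylor polynomial of degree $J$.

Fix a smooth $\chi$ supported in $[-1,1]$ with $|\chi|\le1$ and $\int\chi^2=1$. Define the windowed Fourier transform
$$\mathcal Vh(x,\xi)=(2\pi\ell)^{-1/2}\int h(x+v)\chi(v/\ell)e^{-i\xi v}dv .$$
By Plancherel's theorem, $\mathcal V$ preserves inner products. The measure $\sigma=|\mathcal VG|^2dx\,d\xi$ is supported in $|x|\le R+1$. It satisfies $\sigma(I\times\mathbf R)\le2|I|$ whenever $|I|\ge\omega^{2/p}$. Put
$$h_\psi=\omega F'\circ\psi,\qquad e_\psi(x)=\frac1\ell\int_{|v|\le3\ell}\big(|h_\psi|^2+\omega^2|h_\psi'|^2\big)(x+v)\,dv,\qquad\mathcal E_I(\psi)=\int_Ie_\psi .$$
Then $\int|\mathcal Vh_\psi(x,\xi)|^2d\xi\le e_\psi(x)$ and $\int e_\psi\le C\beta^{-1/10}$.

Suppose that $\tilde\psi=\psi\circ(\mathrm{id}+q)$ with $|q|\le\omega/\tau^2$ on an interval $I$ of level $0\le j\le S$. Then for $x\in I$,
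$$\big\|\mathcal Vh_{\tilde\psi}(x,\xi)-e^{i\xi q(x)}\mathcal Vh_\psi(x,\xi)\big\|_{L^2(d\xi)}\le\omega^{1/4}e_\psi(x)^{1/2}.\tag{5}$$
To see this, note that Taylor's formula and the equivalence of norms on polynomials give $|q'|\le C\omega/(\tau^2|I|)$ near $I$. Replacing $q(x+v)$ by $q(x)$ in the argument of $h_\psi$ costs $C\ell\|q'\|_\infty\omega^{-1}e_\psi^{1/2}$. Shifting the window by $q(x)$ costs $C|q(x)|\ell^{-1}e_\psi^{1/2}$. Both costs are $O(\omega^{3/8})e_\psi^{1/2}$.

### D.2 Most Scales Are Uncrowded

Let $\Omega=\{\beta/\omega\le|\xi|\le1/(\beta\omega)\}$. Cover it by at most $\tau^{-5}$ disjoint intervals $\zeta$ of length $\tau^4/\omega$. For $(x,\xi)$ with $\xi\in\Omega$, and for $-8J\le j\le S$, put
$$m_j=\sigma(I\times\zeta)/r_j\le2,$$
where $I$ is the level-$j$ interval containing $x$ and $\xi\in\zeta$.

Discard the points at which some $m_j<\tau^6$. Also discard those at which $m_{j-8J}<\tau^{1/S}m_j$ for some $j\ge1$. Summing over cells shows that the discarded mass is at most $C\tau+C\tau^{1/S}\le\beta^2$.

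At a remaining point, call $j\in\{1,\dots,S\}$ *crowded* if $m_{j-8J}>\tau^{-1/(4J)}m_j$. Within one residue class modulo $8J$, the product of the ratios $m_{j-8J}/m_j$ telescopes and is at most $2\tau^{-6}$. Each ratio is at least $\tau^{1/S}$. So the class contains at most $32J$ crowded indices, and there are at most $256J^2$ in all.

Partition the remaining points according to their set of crowded indices. This gives at most $2^S$ sets $\mathcal A$, which depend only on $G$. For one such set, define
$$\mathcal C_I(\psi)=\mathrm{Re}\iint_{\mathcal A\cap(I\times\mathbf R)}\langle\mathcal Vh_\psi,\mathcal VG\rangle .$$
Call $\psi$ *aligned on $I$* if $\mathcal C_I(\psi)\ge\beta(|I|+\mathcal E_I(\psi))$. By Cauchy–Schwarz, alignment implies
$$\mathcal E_I(\psi)\le2|I|/\beta^2,\qquad\mathcal C_I(\psi)\le2|I|/\beta.\tag{6}$$

### D.3 The List Is Short

**Lemma 10** *Fix $\mathcal A$ and a level-$S$ interval $I_S$. The maps aligned on $I_S$ can be divided into at most $\omega^{-8p}$ classes of diameter at most $\delta$ in $L^\infty(I_S)$.*

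Polynomial approximation alone would give an exponent of order $p^2$. The saving comes from the next lemma, in which $\operatorname{osc}$ denotes maximum minus minimum.

**Lemma 11** *Let $I$ have a level $j\ge1$ that is uncrowded for $\mathcal A$. Suppose that $\psi$ and the maps $\psi\circ(\mathrm{id}+q_a)$, $1\le a\le n$, are aligned on $I$. Suppose also that $|q_a|\le\omega/\tau^2$ on $I$, and that $\operatorname{osc}_I(q_a-q_b)\ge\delta/4$ for $a\ne b$. Then $n<1/\tau$.*

**Proof** Suppose that $n\ge1/\tau$, and put $\Theta(x,\xi)=\frac1n\sum_ae^{i\xi q_a(x)}$. Average the alignment inequalities and use (5) and (6). This gives
$$\beta\le C\beta^{-1}\Big[\Big(\frac1{|I|}\int_{\mathcal A\cap(I\times\mathbf R)}|\Theta|^2d\sigma\Big)^{1/2}+\omega^{1/4}\Big].\tag{7}$$

Van der Corput's estimate [16] states that $|\int_0^1e^{iP}|\le C_J(\operatorname{osc}_{[0,1]}P)^{-1/J}$ for real polynomials $P$ of degree at most $J$. For $\xi\in\Omega$, the phase $\xi(q_a-q_b)$ has oscillation at least $\beta/(4\tau)$. By (T), it is within $\omega^{1/(3J)}$ of such a polynomial. Hence
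$$\frac1{|I|}\int_I|\Theta(x,\xi)|^2dx\le\tau+C(\tau/\beta)^{1/J}+\omega^{1/(3J)}\le\tau^{1/(2J)}.$$

On a cell $I'\times\zeta$ with $I'\subset I$ of level $j-8J$, the function $\Theta$ varies by at most $C\tau^2/\beta\le\tau$. Since $j$ is uncrowded, each such cell that meets $\mathcal A$ has
$$\sigma(I'\times\zeta)\le\tau^{-1/(4J)}\,\sigma(I\times\zeta)\,|I'|/|I| .$$
Summing over $I'$ and $\zeta$ bounds the normalized integral in (7) by $C\tau^{1/(4J)}$. Thus $\beta^2\le C\tau^{1/(8J)}$, contrary to the choice of depth. ■

**Proof of Lemma 10** Both sides of the alignment inequality are additive in $I$. So each aligned map is aligned along some chain $I_0\subset\dots\subset I_S$, with $I_j$ of level $j$. There are at most $1/\omega$ chains. Fix one.

On $I_0$, each map is within $\omega$ of its Taylor polynomial of degree $p$. So $\omega^{-p-1}$ classes of diameter $\delta$ suffice there.

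Now consider a class of diameter $\delta$ on $I_{j-1}$. By (T) and polynomial extrapolation, its diameter on $I_j$ is at most $C\delta\mu^J=C\omega\tau^{-3/2}$. We split it into classes of diameter $\delta$ on $I_j$.

If $j$ is crowded, we round the $J+1$ polynomial coefficients. This produces at most $(C\mu^J)^{J+1}\le\tau^{-J}$ classes.

If $j$ is uncrowded, fix a member $\psi$ and write the others as $\psi\circ(\mathrm{id}+q)$. Then $|q|\le\omega/\tau^2$ on $I_j$. Take a maximal family whose pairwise oscillations are at least $\delta/4$. By Lemma 11 it has fewer than $1/\tau$ members. Classify each $q$ by a member of this family within oscillation $\delta/4$, and by its value at the center to precision $\delta/2$. Since $\psi'\le1$, the new classes have diameter at most $\delta$. There are at most $\tau^{-2}$ of them.

Finally, $256J^3\le S$ and $\tau^{-S}\le\omega^{-2p}$. The total number of classes is therefore at most $\omega^{-p-2}\tau^{-2S-256J^3}\le\omega^{-8p}$. ■

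### D.4 Comparing Entropies

**Proof of Theorem 5** Suppose that $\int\langle h_\psi,G\rangle>\beta^{1/4}$, and write this integral in terms of $\mathcal V$.

Frequencies outside $\Omega$ contribute $O(\beta^{3/4})$. For $|\xi|>1/(\beta\omega)$ this follows by integrating by parts onto $h_\psi\chi$. For $|\xi|<\beta/\omega$, write $h_\psi=\omega(F\circ\psi)'/\psi'$, integrate by parts in the other direction, and use Lemma 1. The discarded points also contribute $O(\beta^{3/4})$.

So some set $\mathcal A$ contributes at least $\beta^{1/4}/C$. Its unaligned level-$S$ intervals account for at most $C\beta^{9/10}$ of this. By (6), its aligned intervals have total length at least $\beta^{5/4}/C$.

Put
$$Q=\frac{\log\omega}{\log\beta},\qquad n=\Big\lfloor\frac Q{5J}\Big\rfloor,\qquad D=\frac{nJ}4,\qquad K=\Big\lfloor\frac D3\Big\rfloor .$$
At large depth $K\ge Q/100$. For fixed $L_1$, only finitely many values of $n$ and $K$ occur.

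Some interval of length $\beta$ contains the centers of aligned intervals of total length at least $\beta^{9/4}/C$. Among them, greedily choose $n$ centers $x_1,\dots,x_n$ at mutual distance at least $\beta^3$. The *record* of $\psi$ consists of $\mathcal A$, these $n$ intervals, and the class of $\psi$ on each. By Lemma 10 there are at most $\omega^{-9pn}\le e^{2AQ^2t/p}$ records.

Let $g$ be the difference of two maps with the same record. On each of the $n$ intervals, $|g|\le\delta\le\omega^{1/2}$. By (T),
$$|g^{(j)}(x_a)|\le C\omega^{1/2}r_S^{-j}\le\omega^{1/5}\qquad(0\le j<J/4).$$
Consider the Hermite interpolant of these $D$ values. Its divided differences, and hence its derivatives, are at most $C\omega^{1/5}\beta^{-3D}\le C\beta^D$. The difference between $g$ and this interpolant has $D$ zeros, counted with multiplicity, in an interval of length $\beta$. Its $D$-th derivative is bounded. Rolle's theorem now gives
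$$|g^{(j)}(x_1)|\le C\beta^{D-j}\le\beta^K\le e^{-5\Lambda Kt}\qquad(1\le j\le K+1).$$

By Theorem 3, each record has probability at most $e^{-\lambda K^2t/20}\le\exp(-5\cdot10^{-6}\lambda Q^2t)$. If $p\ge10^6A/\lambda$, the sum over records is at most
$$\exp(-10^{-6}\lambda Q^2t)=\omega^{10^{-6}\lambda Q/A}.$$
At large depth this is at most $\omega^{p^2}$. ■

## E Proof of Theorem 6: Damping Outside a Sparse Set

Apply Theorem 5 with $A'=20(A+d\Lambda)$ and a large $p>2/b$. Put $\beta=e^{-A't}$ and $\vartheta=\beta^{-1/8}$. We may assume that $f$ is real and $\|f\|_2=1$.

Use the dyadic grid with side in $(\omega^{2/p}/2,\omega^{2/p}]$. Let $E$ be the union of the cubes in $B$ on which the mean of $|P_tf|^2$ exceeds $\vartheta^2$. Then $|E|\le e^{2d\Lambda t}\vartheta^{-2}\le e^{-At}$. Let $g=\mathbf 1_{B\setminus E}P_tf$. We must bound $\|g\|_2^2=\mathbf E\langle f\circ\phi_W,g\rangle$.

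Write $f=\sum_l\omega\partial_lf_l$, where each $f_l$ has wavelength $\omega$ and $\|f_l\|_2\le2$. Fix $l$. Write points as $(x,y)$, with $x$ the $l$-th coordinate. By separability, $\phi_W(x,y)=(\psi_W(x),\chi_W(y))$.

Let $U$ be a grid cube in the $y$ variables. Taylor expansion to degree $(d+1)p$ divides the maps $\chi_W|_U$ into $\omega^{-C_dp}$ classes of diameter $\omega^{d+1}$. Choose a representative $\chi_0$ in each class. By Bernstein's inequality, $y\mapsto f_l(\cdot,y)$ and $y\mapsto\omega\partial_lf_l(\cdot,y)$ are $C\omega^{-d}$-Lipschitz with values in $L^2(\mathbf R)$. So replacing $\chi_W$ by its representative changes these functions by $O(\omega)$.

Apply Theorem 5 in the Hilbert space $L^2(U)$, which is $\mathbf R$ when $d=1$. Take
$$G(x)=\frac{g(x,\cdot)}{\vartheta\sqrt{3|U|}},\qquad F(x)=f_l(x,\chi_0(\cdot)),$$
with $F$ divided by $7\|F\|_2$ if it is nonzero. Then take a union bound over $l$, $U$ and the classes. Except with probability $\omega^{p^2-C_dp}\le\omega$, we obtain
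$$\langle f\circ\phi_W,g\rangle\le C\vartheta\beta^{1/4}\sum_{l,U}|U|^{1/2}\|f_l(x,\chi_W(y))\|_{L^2(\mathbf R\times U)}+C\vartheta\omega e^{\Lambda t}\le C\vartheta\beta^{1/4}e^{d\Lambda t}.$$
The exceptional words contribute at most $C\omega\vartheta e^{d\Lambda t}$. Hence $\|g\|_2^2\le C\beta^{1/8}e^{d\Lambda t}\le e^{-2At}$. ■

## F Proof of Theorem 7: Escaping Sparse Sets

Put
$$A_1=3A+2d\Lambda,\qquad A_2=3A_1+3d\Lambda+1,\qquad A_3=A_2+d\Lambda+1.$$
Let $L\ge L_0(A_3,1)$, and set
$$D=\max(2dL,8A_3),\qquad L'=\max\big(L_0(A_3,\tfrac1{4D}),4L\big).$$
Call $E\subset B$ *$t$-sparse* if it is a union of dyadic cubes of side at least $e^{-L't}$ and $|E|\le e^{-t}$. Let $t_*=C_*\log(1/\eta)$, with $C_*$ sufficiently large.

Fix a Schwartz function $\kappa\ge0$ with compact spectrum and $\kappa\ge1$ on $[-2,2]^d$. Given $t$, let $\varrho$ be the least power of two with $\varrho\ge e^{-L't}$.

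**Lemma 12** *Let $v$ be supported in a $t$-sparse set, where $t\ge t_*$. Put $t'=t/D$. There is a $t'$-sparse set $E'$ with $\|P_{t'}v\|_{L^2(B\setminus E')}\le e^{-A_2t'}\|v\|_2$.*

**Proof** Let $\bar v$ equal the root mean square of $v$ on each $\varrho$-cube, and put $h=\bar v*\kappa_\varrho$. The image of a $\varrho$-cube $U$ under a word has sides at most $\varrho$. So for words of duration $t'$,
$$\|v\circ\phi_W\|_{L^2(U)}\le Ce^{d\Lambda t'}|U|^{1/2}\min_U(h\circ\phi_W).$$
Averaging over $W$ gives
$$\|P_{t'}v\|_{L^2(U)}\le Ce^{d\Lambda t'}\|P_{t'}h\|_{L^2(U)}.\tag{8}$$

We have $\|h\|_2\le C\|v\|_2$ and $\|h\|_1\le Ce^{-t/2}\|v\|_2$. Take a Littlewood–Paley decomposition of $h$. Its part at frequencies $O(e^{t/(2d)})$ has norm at most $Ce^{-t/4}\|v\|_2\le Ce^{-2A_3t'}\|v\|_2$. The rest consists of $O(t)$ pieces with wavelengths $e^{-2L't}\le\omega\le e^{-t/(2d)}\le e^{-Lt'}$.

Apply Theorem 6 to each piece, with duration $t'$ and rate $A_3$. Use $b=1$ if $\omega\ge e^{-L't'}$, and $b=1/(4D)$ otherwise. In both cases the exceptional cubes have side at least $e^{-L't'}$. Their union $E'$ has measure at most $Cte^{-A_3t'}\le e^{-t'}$. Summing the squares of (8) over the cubes outside $E'$ gives the bound $Cte^{(d\Lambda-A_3)t'}\|v\|_2\le e^{-A_2t'}\|v\|_2$. ■

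**Lemma 13** *There is a constant $T_1$ such that $\|P_{T_1}v\|_{L^2(B)}\le\eta^{1/5}\|v\|_2$ whenever $v$ is supported in a $t$-sparse set $E$ with $t_*/(2D)\le t\le t_*$.*

**Proof** For large $C_*$ we have $|E|\le\eta^{4d+1}$. The function $\mathbf 1_E*\kappa_\varrho$ is bounded by a constant and majorizes $\mathbf 1_E$. Its part at frequencies $O(\eta^{-4})$ is at most $C\eta^{-4d}|E|\le C\eta$. The rest consists of $O(\log(1/\eta))$ bounded pieces with wavelengths in $[\eta^{L'C_*+1},\eta^4]$. Theorem 4 gives $P_{T_1}\mathbf 1_E\le\eta^{1/2}$ on $B$. Now integrate $|P_{T_1}v|^2\le P_{T_1}\mathbf 1_E\cdot P_{T_1}|v|^2$. ■

**Proof of Theorem 7** Normalize $\|f\|_2=1$, and put $a(s)=\|P_sf\|_{L^2(B)}$. Let $t_0=\log(1/\omega)/(3L)$, and choose $M$ so that $t_0\ge t_*$. Define $t_j=t_{j-1}/D$, stopping at the first $n$ with $t_n<t_*$. Put $s_j=t_j+\dots+t_n+T_1$. Then $s_j\le3t_j$ and $s_1\le t_0$.

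Fix $s\in(2t_0,3t_0]$. By Theorem 6, the function $P_{s-s_1}f$ has norm at most $e^{-A_3t_0}$ outside a $t_0$-sparse set.

We advance from time $s-s_1$ to time $s$ in stages. At stage $j$, apply Lemma 12 to the restriction of $P_{s-s_j}f$ to the current sparse set. This restriction has norm at most $a(s-s_j)$. Apply Lemma 1 to the remainder. After stage $n$, use Lemma 13 in the same way. The result is
$$a(s)\le e^{(d\Lambda-A_3)t_0}+\sum_{j=1}^ne^{(3d\Lambda-A_2)t_j}\,a(s-s_j)+\eta^{1/5}a(s-T_1).\tag{9}$$

We claim that $a(s)\le\bar a(s):=e^{2d\Lambda t_0-A_1(s-2t_0)}$ for all $s\le3t_0$. For $s\le2t_0$ this follows from Lemma 1. For larger $s$, induction and (9) give
$$a(s)/\bar a(s)\le e^{-t_0}+\sum_{j=1}^ne^{-t_j}+\eta^{1/5}e^{A_1T_1}.$$
The right side is less than 1 for small $\eta$, uniformly in $\omega$, because the $t_j$ are geometrically spaced and $t_n\ge t_*/(2D)$. Taking $t(\omega)=3t_0$ gives $a(t(\omega))\le e^{-At(\omega)}$. ■

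## G Putting the Estimates Together

**Proof of Theorem 8** Choose $R$ so that the initial density is supported in $[-R+1,R-1]^d$. Let $\theta$ be a smooth function supported in $B$ and equal to 1 on that cube. Write $\rho_s$ for the density at duration $s$. By Lemma 1, $\|\rho_s\|_{H^{r+1}}\le Ce^{C_rs}$. Apply Theorem 7 with $A=4r\Lambda+d\Lambda+2$ and $L\ge2C_r$.

Let $f$ have wavelength $\omega\le\eta^M$ and $\|f\|_2\le1$. Put $t=t(\omega)$. Write $f=\sum_l\omega^{2r}\partial_l^{2r}f_l$ with $\|f_l\|_2\le C$. If $\psi$ is the $l$-th coordinate of $\phi_W$, then
$$(\partial_l^{2r}f_l)\circ\phi_W=\Big(\frac1{\psi'}\partial_l\Big)^{2r}(f_l\circ\phi_W).$$
Integration by parts and Lemma 1 give $\|\theta P_tf\|_{H^{-2r}}\le C\omega^{2r}e^{(4r+d)\Lambda t}$. Interpolating with Theorem 7 gives $\|\theta P_tf\|_{H^{-r}}\le C\omega^re^{-t}$.

Let $\Delta_\omega$ be the Littlewood–Paley projections. For $s\ge t(\omega)$, duality gives
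$$\omega^{-r}\|\Delta_\omega\rho_s\|_2\le C\omega^{1/L}\|\rho_{s-t(\omega)}\|_{H^r}.$$
For $s<t(\omega)$, the left side is at most $C\omega e^{C_rs}\le C\omega^{1/2}$. Since $\rho_s$ is a probability density, wavelengths above $\eta^M$ contribute at most $C\eta^{-M(r+d)}$ to its $H^r$ norm. Summing over dyadic $\omega$, we obtain for small $\eta$
$$\|\rho_s\|_{H^r}\le C\eta^{-M(r+d)}+\tfrac12\max_{s'<s}\|\rho_{s'}\|_{H^r}.$$
Induction bounds all finite times. The bound passes to the weak limit $D^*_\eta$. ■

**Proof of Theorem 9** The first assertion follows from Theorem 8 and Sobolev embedding.

Put $\epsilon=\sqrt\eta$ and rescale $w=\epsilon x$. The updates become $x\mapsto x+\epsilon X_i(\epsilon x)$. Let $\mathbf p$ be their averaged action on densities. If $g$ is a polynomial times $\gamma$, then for every $n$,
$$\mathbf pg=g+\epsilon^2\mathcal L_0g+\dots+\epsilon^{n+2}\mathcal L_ng+O(\epsilon^{n+3})\quad\text{in }L^1\big((1+|x|)dx\big).$$
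This follows by Taylor expansion of the change of variables formula on $|x|\le\epsilon^{-1/2}$. Outside that ball the Gaussian tails are negligible. The term of order $\epsilon$ vanishes because $X(0)=0$. Each $\mathcal L_jg$ is a polynomial times $\gamma$ and has integral zero, and
$$\mathcal L_0g=\operatorname{div}(Hx\,g)+\tfrac12\operatorname{tr}(\Gamma\nabla^2g).$$

We have $\mathcal L_0\partial^\alpha\gamma=-(\sum_l\alpha_lh_l)\partial^\alpha\gamma$. So $\mathcal L_0$ is invertible on the polynomial multiples of $\gamma$ with integral zero. Solving order by order gives $\gamma_n=\gamma+\epsilon g_1+\dots+\epsilon^ng_n$, with each $g_j$ in that space, such that $\mathbf p\gamma_n-\gamma_n=O(\epsilon^{n+3})$.

As in [18], $\mathbf p$ contracts the Kantorovich–Rubinstein norm of measures of mass zero by the factor $1-\eta\lambda$. So for $T\ge C_n\eta^{-1}\log(1/\eta)$, the law of $w_T/\epsilon$ is within $C\epsilon^{n+1}$ of $\gamma_n$ in this norm. Its Fourier transform $\varphi$ therefore satisfies
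$$|\varphi(\xi)-\hat\gamma_n(\xi)|\le C\epsilon^{n+1}|\xi| .$$

Fix a large integer $N$. Theorem 8 and compactness of the support give $|\varphi(\xi)|\le\eta^{-C_N}|\xi|^{-4N-4}$, where $C_N$ does not depend on $n$. For $|\xi|\ge1$, take the geometric mean of the two resulting bounds on $|\varphi-\hat\gamma_n|$. With $n$ large we obtain, for all $\xi$,
$$|\varphi(\xi)-\hat\gamma(\xi)|\le C\epsilon|\xi|(1+|\xi|^2)^{-N-1}.\tag{10}$$

For small $\eta$, (10) keeps $|\varphi|$ bounded away from 1 on $|\xi|\ge1$. Every characteristic function obeys $1-|\varphi(2\xi)|^2\le4(1-|\varphi(\xi)|^2)$, so $|\varphi(\xi)|\le1-|\xi|^2/C$ for $|\xi|\le1$. Together with (10), this gives a constant $c_0\in(0,1]$ such that both $|\varphi|$ and $\hat\gamma$ are at most $(1+c_0|\xi|^2)^{-N}$.

The Fourier transform of $\rho$ is $\varphi(\xi/\sqrt k)^k$, and $\hat\gamma(\xi/\sqrt k)^k=\hat\gamma(\xi)$. Telescoping the difference of the two powers gives
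$$|\hat\rho(\xi)-\hat\gamma(\xi)|\le C\epsilon\sqrt k\,|\xi|\Big(1+\frac{c_0|\xi|^2}k\Big)^{-Nk}\le C\sqrt{k\eta}\,|\xi|\,(1+c_0|\xi|^2)^{-N}.$$
For $2N>r+d+1$, Fourier inversion gives $\|\rho-\gamma\|_{C^r}\le C\sqrt{k\eta}$. ■
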